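\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathsf X}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\R}{\mathsf R}
\newcommand{\Se}{\mathsf S}
\newcommand{\PP}{\mathcal P}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}[2]{\mathsf D(#1\,\|\,#2)}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\norm}[1]{\|#1\|}
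\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Oracle Mixtures of Convex Functions and Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
An integral resolvent mixture averages resolvents with fixed weights.
As a denoiser, it is as accurate as the average member of the family,
but it can be arbitrarily worse than the best one. We show that, on a
Euclidean space, one can compete with the best member without giving up
convexity. Given any measurable family of nonexpansive operators, a prior
on it, and a level of white Gaussian noise, we construct a convex function
whose proximity operator satisfies an oracle inequality at every signal:
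its mean square error is at most five times the average error of the family
under any distribution, plus a multiple of the entropy of that distribution
relative to the prior. With larger constants and a cost for each level, one
convex function serves countably many noise levels. For resolvents of
maximally monotone operators, it serves all levels at the cost of an
iterated logarithm. For countable families of convex functions, we obtain
an inequality with an additional Jacobian term, valid at all levels, for
noise with a smooth and strongly convex potential. No constant depends on
the dimension. The construction relies on optimal transport and does not
give a closed form.
\end{abstract}

\noindent\textbf{Keywords.}
Aggregation, integral resolvent mixture, monotone operator, optimal
transport, oracle inequality, proximal expectation, proximity operator.

\section{Introduction}

Several operations merge convex functions or monotone operators into a
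single object of the same kind: the proximal average \cite{BGLW}, the
resolvent average \cite{BBMW}, and the proximal and resolvent mixtures
\cite{Comb}. B\`ui and Combettes \cite{BC} extended them to arbitrary
families. Their integral resolvent mixture of maximally monotone operators
$(A_\omega)_{\omega\in\Omega}$ and linear operators
$(L_\omega)_{\omega\in\Omega}$ is the operator $W$ such that
\begin{equation}\label{e:mix}
J_W=\int_\Omega T_\omega\,\mu(d\omega),\quad\text{where}\quad
T_\omega=L_\omega^*\circ J_{A_\omega}\circ L_\omega .
\end{equation}
In data analysis, the members of such a family often stand for competing
models, and one does not know which of them suits the signal. Denote by
$\R_\sigma(T,x)=\EE\norm{T(x+\sigma\xi)-x}^2$ the error made by an operator
$T$ in recovering $x$ from the noisy observation $x+\sigma\xi$. If $\mu$ is
a probability measure, Jensen's inequality gives
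\begin{equation}\label{e:jensen}
\R_\sigma(J_W,x)\leq\int_\Omega\R_\sigma(T_\omega,x)\,\mu(d\omega).
\end{equation}
One would rather have the smallest of the errors on the right, but fixed
weights cannot deliver this. For instance, mix the proximity operators $0$
and $\Id$ in white Gaussian noise on $\RR^n$. The better of the two has error
$\min\{\norm x^2,n\sigma^2\}$. The error of $\lambda\Id$ is unbounded in $x$
if $\lambda<1$, and it equals $n\sigma^2$ at $x=0$ if $\lambda=1$.

The statistical remedy is to let the weights depend on the observation
\cite{DS,DT,LB}. It destroys the structure which \eqref{e:mix} was designed to
preserve. Exponential weighting of the two constants $\pm a$ on $\RR$ already
produces a map $y\mapsto a\tanh(cay)$, which is not nonexpansive for large
$a$. Such a map is not the resolvent of a monotone operator, so the
convergence theory of monotone splitting methods does not cover it; see
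\cite{PRTW} for the role of this requirement in imaging.

We prove that the two goals are compatible on Euclidean spaces: a family can
be merged into one \emph{convex} function, which we call an \emph{oracle
mixture}, whose proximity operator competes with every member. The results
are as follows.
\begin{itemize}
\item
Let $(T_\omega)_{\omega\in\Omega}$ be any measurable family of nonexpansive
operators, let $\xi$ be standard Gaussian, and fix $\sigma>0$. There is a
convex function $f$ such that, for every signal $x$ and every probability
measure $\rho$ on $\Omega$,
\begin{equation}\label{e:main}
\R_\sigma(\prox_f,x)\leq
5\int_\Omega\R_\sigma(T_\omega,x)\,\rho(d\omega)+4\sigma^2\KL\rho\mu,
\end{equation}
where $\mathsf D$ is the relative entropy (Corollary~\ref{c:five}). For $N$
operators, this gives the bound
$5\min_\omega\R_\sigma(T_\omega,x)+4\sigma^2\ln N$. The factor $5$ becomes
$1$ if a term involving the Jacobians of the operators is added
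(Theorem~\ref{t:B}).
\item
In Gaussian noise, and with larger constants, one function $f$ serves
countably many noise levels $\sigma_j$ through the operators
$\prox_{\sigma_jf}$, even if unrelated families are prescribed at different
levels. Each level is charged the logarithm of a weight
(Theorem~\ref{t:C}). For maximally monotone operators, $\prox_{\sigma f}$
competes with the resolvents $J_{\sigma A_\omega}$ for all $\sigma>0$, up to a
term of order $\sigma^2\ln(2+|\ln\sigma|)$ (Corollary~\ref{c:mono}).
\item
For countable families of convex functions, we obtain an inequality with the
Jacobian term which holds at all noise levels, with no charge for the level.
Here the noise may have any density $e^{-V}$ such that $V$ is strongly convex
with Lipschitzian gradient (Theorem~\ref{t:A}).
\item
Neither of the constants $5$ and $4$ in \eqref{e:main} can be lowered below
$2$, the charge for the levels in Theorem~\ref{t:C} cannot be removed, and
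nonexpansiveness cannot be relaxed to a Lipschitz constant $1+\varepsilon$
(Section~\ref{sec:5}).
\end{itemize}
No constant depends on the dimension and the signal is not assumed to be
bounded. Unlike \eqref{e:mix}, however, an oracle mixture does not come with
an explicit resolvent, and we make no claim about its efficient computation.

The closest earlier results we know of are of two kinds. Inequalities of the
form \eqref{e:main}, with leading constant $1$, hold for exponential weighting
of projections \cite{LB}, of constants \cite{DT}, and of certain affine
estimators \cite{DS}; see \cite{Peng} for recent work and \cite{BZ} for
selection among nonlinear estimators. These procedures are not nonexpansive in
general. Likewise, a posterior mean is the proximity operator of a function
which need not be convex \cite{Grib}. On the convex side, the sorted $\ell^1$
norm adapts to an unknown degree of sparsity \cite{SC}, and it can be viewed as
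a hand-made oracle mixture of the multiples of the $\ell^1$ norm. The lower
bounds for convex regularization in \cite{Bell,CM} concern a given penalty or
exact asymptotic constants, and they do not conflict with \eqref{e:main}.

Our proofs attach to a monotone operator $U$ the density under which $Uy$ is
distributed as the noise. Densities can be mixed linearly, and optimal
transport \cite{Bren,McC1} turns the result back into the gradient of a convex
function. A single pass is not enough, because the density vanishes wherever
$\nabla U$ is singular, which happens for the simplest denoisers. We therefore
average each member with a current iterate before mixing, and repeat. The
computation in Proposition~\ref{p:descent} is modeled on the transport proofs
of Gaussian inequalities in \cite{Cord,Tal}, and telescoping relative entropies
before taking Ces\`aro means is a device of Barron \cite{Barr}. Optimal
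transport has been used for denoising in \cite{GS}, where the target measure
is the law of the signal rather than that of the noise.

Section~\ref{sec:2} collects notation and tools. Section~\ref{sec:3} deals
with countable families of convex functions, Section~\ref{sec:4} with
arbitrary families of operators, and Section~\ref{sec:5} with lower bounds.

\section{Notation and background}\label{sec:2}

Throughout, $\X$ is a Euclidean space of dimension $n\geq1$, and we use the
terminology of \cite{Livre}. The class of proper lower semicontinuous convex
functions on $\X$ is $\Gamma_0(\X)$, the resolvent of a maximally monotone
operator $A$ is $J_A=(\Id+A)^{-1}$, and $\prox_f=J_{\partial f}$. We set
$\PP=\{\prox_f\mid f\in\Gamma_0(\X)\}$. The Jacobian of $T\colon\X\to\X$ is
$\nabla T$, the Frobenius norm is $\fro\cdot$, and
$\dist(\cdot,\varnothing)=+\infty$. If $\rho$ is a probability measure and
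$\mu$ is a measure of mass at most $1$, then
$\KL\rho\mu\in[0,+\infty]$ equals $\int\ln(d\rho/d\mu)\,d\rho$ if
$\rho\ll\mu$, and $+\infty$ otherwise. Lebesgue densities on $\X$ are
identified with the measures they define.

The next assumption is in force in the whole paper.

\begin{assumption}\label{a:noise}
The random vector $\xi$ has density $e^{-V}$, where $V\colon\X\to\RR$ is
differentiable and, for some $0<\alpha\leq\beta$ and all $y,z\in\X$,
\begin{equation}\label{e:V}
\frac\alpha2\norm{z-y}^2\leq V(z)-V(y)-\scal{z-y}{\nabla V(y)}
\leq\frac\beta2\norm{z-y}^2 .
\end{equation}
\end{assumption}

In the \emph{Gaussian case}, $e^{-V}$ is the standard normal density $\varphi$
and $\alpha=\beta=1$. We write $\varphi_x=\varphi(\cdot-x)$. A \emph{Gaussian
mixture} is a density $\pi*\varphi$, where $\pi$ is a probability measure on
$\X$. If $G\colon\X\to\X$ is locally Lipschitzian and $G$ and $\nabla G$ have
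polynomial growth, integration by parts gives
\begin{equation}\label{e:ibp}
\EE\scal{G\xi}{\nabla V(\xi)}=\EE\tr\nabla G(\xi).
\end{equation}

\begin{definition}
Let $T\colon\X\to\X$ be Lipschitzian, let $x\in\X$, and let $\sigma>0$. The
\emph{risk} and the \emph{sensitivity} of $T$ are
\begin{equation}
\R_\sigma(T,x)=\EE\norm{T(x+\sigma\xi)-x}^2
\quad\text{and}\quad
\Se_\sigma(T,x)=\sigma^2\,\EE\fro{\nabla T(x+\sigma\xi)}^2 .
\end{equation}
\end{definition}

In the Gaussian case, the sensitivity of an affine operator is its variance,
and is therefore at most its risk. If $T\in\PP$, then
$\fro{\nabla T}^2\leq\tr\nabla T$, so that $\Se_\sigma(T,x)/\sigma^2$ is at
most the number of degrees of freedom $\EE\tr\nabla T(x+\sigma\xi)$.

\begin{lemma}\label{l:prox}
The set $\PP$ has the following properties:
\begin{enumerate}
\item\label{l:prox1}
{\rm\cite{Mor}} $P\in\PP$ if and only if $P$ is nonexpansive and is the
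gradient of a convex function. In this case, $\Id-P\in\PP$.
\item\label{l:prox2}
If $(P_\omega)$ is a pointwise measurable family in $\PP$ over a probability
space and $\int\norm{P_\omega0}\mu(d\omega)<+\infty$, then
$\int P_\omega\,\mu(d\omega)\in\PP$.
\item\label{l:prox3}
Let $(g_k)$ be a sequence in $\Gamma_0(\X)$ such that $(\prox_{g_k}0)$ is
bounded. After passing to a subsequence, there exists $g\in\Gamma_0(\X)$ such
that $\prox_{g_k}\to\prox_g$ locally uniformly and, whenever $y_k\to y$ and
$w\in\X$, $\dist(w,\partial g(y))\leq\liminf\dist(w,\partial g_k(y_k))$.
\end{enumerate}
\end{lemma}
\begin{proof}
A potential of $P\in\PP$ is $y\mapsto\int_0^1\scal y{P(sy)}ds$. This formula
commutes with expectations and with locally uniform limits. Hence
\ref{l:prox1} implies \ref{l:prox2} and, with the Arzel\`a--Ascoli theorem,
the first claim in \ref{l:prox3}. If $u_k\in\partial g_k(y_k)$ and $u_k\to u$
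along a subsequence, then $y=\lim\prox_{g_k}(y_k+u_k)=\prox_g(y+u)$, that is,
$u\in\partial g(y)$. This gives the second claim.
\end{proof}

Item \ref{l:prox2} is the operator form of the proximal expectation of
\cite{BC}.

\begin{lemma}\label{l:res}
Let $A$ be maximally monotone on $\X$, let $x\in\X$, and let $\sigma,\tau>0$.
Then:
\begin{enumerate}
\item\label{l:res1}
If $u\in Ay$ and $w\in\X$, then
$\norm{J_{\tau A}(x+\tau w)-x}^2\leq\norm{y-x}^2+\tau^2\norm{w-u}^2$.
\item\label{l:res2}
$\R_\tau(J_{\tau A},x)\leq\max\{1,\tau^2/\sigma^2\}\,\R_\sigma(J_{\sigma A},x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:res1}: Set $e=J_{\tau A}(x+\tau w)-x$, $a=\tau(w-u)$, and $b=y-x$. Since
$w-e/\tau\in A(x+e)$, monotonicity gives $\scal{a-e}{e-b}\geq0$. Thus $e$ lies
in the ball with diameter $[a,b]$, and
\begin{equation}\label{e:ball}
\norm e\leq\frac{\norm{a+b}+\norm{a-b}}2\leq\sqrt{\norm a^2+\norm b^2}.
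\end{equation}

\ref{l:res2}: Take $y=J_{\sigma A}(x+\sigma w)$ and $u=w-b/\sigma$. Then
$a=(\tau/\sigma)b$ and the first inequality in \eqref{e:ball} reads
$\norm e\leq\max\{1,\tau/\sigma\}\norm b$. Now let $w=\xi$.
\end{proof}

In the following inequality, $\Id-K$ is allowed to be singular. This is what
will let us handle unbounded sets of signals.

\begin{lemma}\label{l:det}
Let $t\in\left]0,1\right[$, let $N$ be a symmetric positive definite matrix,
and let $K$ be a matrix such that $\Id-K$ is monotone. Then
$H=(1-t)N+t(\Id-K)$ has a positive determinant and
\begin{equation}
\ln\det N-\ln\det H\leq t\tr(N-\Id+K)+\frac t{1-t}\fro K^2 .
\end{equation}
\end{lemma}
\begin{proof}
Adding a skew matrix to a symmetric positive definite one does not decrease
the determinant, because $\det(\Id+Z)\geq1$ when $Z$ is skew. Moreover, the
symmetric part of $K$ has the same trace as $K$ and no larger norm. We may thus
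assume that $K$ is symmetric. Set $M=\Id-K$, so that
$N-H=t(N-M)=\frac t{1-t}(H-M)$. Let $h_i>0$ and $m_i\geq0$ be the diagonal
entries of $H$ and $M$ in an orthonormal eigenbasis of $H$. By concavity,
$\ln\det N-\ln\det H\leq\tr(H^{-1}(N-H))$. Therefore
\begin{align*}
\ln\det N-\ln\det H-t\tr(N-M)
&\leq\frac t{1-t}\tr\bigl((H^{-1}-\Id)(H-M)\bigr)\\
&=\frac t{1-t}\sum_{i=1}^n\Bigl(1+m_i-h_i-\frac{m_i}{h_i}\Bigr).
\end{align*}
The $i$th term is at most $(1-\sqrt{m_i})^2\leq(1-m_i)^2$, and the numbers
$1-m_i$ are the diagonal entries of $K$.
\end{proof}

If $\psi\colon\X\to\RR$ is convex, $\nabla\psi(y)$ denotes its subgradient of
minimal norm at $y$. By Alexandrov's theorem \cite[Theorem~14.25]{Vill},
$\nabla\psi$ is differentiable almost everywhere, with a symmetric positive
semidefinite derivative $\nabla^2\psi$. If $U=\nabla\psi+B$, where
$B\colon\X\to\X$ is monotone and Lipschitzian, we define almost everywhere
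\begin{equation}
\mm[U]=e^{-V\circ U}\,|\det\nabla U| .
\end{equation}

\begin{lemma}\label{l:ot}
The following are true:
\begin{enumerate}
\item\label{l:ot1}
$\int_\X\mm[U]\leq1$ for every $U$ as above.
\item\label{l:ot2}
Let $p$ be a probability density such that $p\geq\varepsilon e^{-V}$ for some
$\varepsilon>0$. Then $p=\mm[\nabla\psi]$ a.e. for a convex function
$\psi\colon\X\to\RR$ whose gradient has at most linear growth.
\item\label{l:ot3}
In the Gaussian case, let $p$ be a Gaussian mixture. Then $p=\mm[\nabla\psi]$
a.e. for a convex function $\psi\colon\X\to\RR$ such that $\nabla\psi\in\PP$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:ot1}: Let $\Sigma$ be the set on which $\nabla U$ exists and is
invertible. Suppose that $y\in\Sigma$ and $Uy=Uz$. For $w\in\X$ and $s>0$,
monotonicity gives $\scal{U(y+sw)-Uy}{y+sw-z}\geq0$. Dividing by $s$ and letting
$s\downarrow0$, we get $\scal{\nabla U(y)w}{y-z}\geq0$ for every $w$, whence
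$y=z$. So $U$ is injective on $\Sigma$. Since $\Sigma$ is a countable union of
measurable sets on which $U$ is Lipschitzian, the area formula
\cite[3.1.8 and 3.2.5]{Fed} gives $\int\mm[U]=\int_{U(\Sigma)}e^{-V}\leq1$.

For the other items, we use two theorems of McCann. If $p$ is a positive
probability density, there is a convex function $\psi\colon\X\to\RR$ whose
gradient pushes $p$ forward to $e^{-V}$ \cite{McC1}. Every such function
satisfies $p=\mm[\nabla\psi]$ a.e. \cite[Theorem~4.4]{McC2}.

\ref{l:ot2}: Only the growth needs a proof. Suppose that
$u=\nabla\psi(y)\neq0$ and let $C$ be the unit ball centered at
$y+2u/\norm u$. For $z\in C$,
\[
3\norm{\nabla\psi(z)}\geq\scal{\nabla\psi(z)}{z-y}\geq\scal u{z-y}\geq\norm u .
\]
Hence $\operatorname{Prob}(\norm\xi\geq\norm u/3)\geq\varepsilon\int_Ce^{-V}$.
By \eqref{e:V}, the left-hand side is at most $c_1e^{-c_2\norm u^2}$ and the
right-hand side is at least $c_3e^{-c_4\norm y^2}$, with positive constants
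independent of $y$.

\ref{l:ot3}: Write $p=\pi*\varphi$. Caffarelli's theorem \cite{Caff} (see also
\cite[Theorem~1]{CP}, and \cite{Vald} for mixtures) asserts that $\nabla\psi$
is nonexpansive if $p$ is smooth and positive, has a finite second moment, and
satisfies $\nabla^2(-\ln p)\preccurlyeq\Id$. This applies when $\pi$ has compact
support, because $p/\varphi$ is log-convex. In general, condition $\pi$ on
larger and larger balls. We obtain mixtures $p_k\to p$ in $L^1$ and operators
$U_k\in\PP$ which push $p_k$ forward to $\varphi$. Choose $r$ such that the
centered ball of radius $r$ has mass greater than $1/2$ under $\varphi$ and
under each $p_k$. Then $U_k$ maps some point of this ball into the ball, so
$\norm{U_k0}\leq2r$. By Lemma~\ref{l:prox}\ref{l:prox3}, a subsequence converges
locally uniformly to some $\nabla\psi\in\PP$, which pushes $p$ forward to
$\varphi$.
\end{proof}

\begin{lemma}\label{l:kl}
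Let $(\Omega,\mathcal F,\mu)$ be a probability space, let
$(\omega,y)\mapsto m_\omega(y)\geq0$ be jointly measurable with
$\int_\X m_\omega\leq1$, and set $m=\int_\Omega m_\omega\,\mu(d\omega)$. Then:
\begin{enumerate}
\item\label{l:kl1}
For every $x\in\X$ and every probability measure $\rho$ on $\mathcal F$,
\[
\KL{\varphi_x}m\leq\int_\Omega\KL{\varphi_x}{m_\omega}\,\rho(d\omega)+\KL\rho\mu .
\]
\item\label{l:kl2}
If $\KL\varphi m<+\infty$, there is a Gaussian mixture $p$ such that
$\KL{\varphi_x}p\leq\KL{\varphi_x}m$ for every $x\in\X$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:kl1}: The right-hand side is the entropy of
$\rho(d\omega)\varphi_x(y)dy$ relative to $\mu(d\omega)m_\omega(y)dy$, and
passing to marginals does not increase relative entropy.

\ref{l:kl2}: Normalizing $m$ does not increase $\KL{\varphi_x}m$, so assume
that $\int m=1$. The Gaussian mixtures form a convex set $\mathcal M$. It is
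closed in $L^1$: if $\pi_k*\varphi\to p$, then $(\pi_k)$ is tight and
$p=\pi*\varphi$ for any weak cluster point $\pi$. By
\cite[Theorems~2.1 and 2.2]{Csis}, if $\KL\cdot m$ is not identically
$+\infty$ on a convex $L^1$-closed set of probability densities, it has a
minimizer $p$ there, and $\KL qm\geq\KL qp+\KL pm$ for every $q$ in the set.
Apply this to $\mathcal M$ and $q=\varphi_x$.
\end{proof}

\section{Oracle mixtures of convex functions}\label{sec:3}

Both of our constructions rest on the following estimate. Suppose that $B$
recovers the noise $\xi$ from a random point $\chi\xi$ much better than
$\nabla\psi$ does. Then moving $\nabla\psi$ toward $B$ increases the expected
logarithm of the density $\mm$ at that point.

\begin{proposition}\label{p:descent}
Let $t\in\left]0,1\right[$ and suppose that:
\begin{enumerate}[label={\rm[\Alph*]}]
\item
$\psi\colon\X\to\RR$ is convex, $\mm[\nabla\psi]>0$ a.e., and $\nabla\psi$ has
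at most linear growth.
\item
$B\colon\X\to\X$ is monotone and Lipschitzian.
\item
$\chi\colon\X\to\X$ is a Lipschitzian and strongly monotone gradient.
\item\label{h:comm}
The Jacobians of $\chi$ and of $Q=\Id-B\circ\chi$ commute almost everywhere.
\end{enumerate}
Then the expectation on the left below exists in $[-\infty,+\infty[$, and
\begin{equation}\label{e:descent}
\EE\ln\frac{\mm[\nabla\psi](\chi\xi)}{\mm[(1-t)\nabla\psi+tB](\chi\xi)}
\leq t\,\EE\biggl(\frac\beta2\norm{Q\xi}^2+\frac{\fro{\nabla Q(\xi)}^2}{1-t}
-\frac\alpha2\norm{\nabla\psi(\chi\xi)-\xi}^2\biggr).
\end{equation}
\end{proposition}
\begin{proof}
Set $y=\chi\xi$, $u=\nabla\psi(y)$, $v=By=\xi-Q\xi$, $G=\nabla\chi(\xi)$, and
$K=\nabla Q(\xi)$. Since $\chi$ is a bi-Lipschitzian bijection, $y$ has a
density. Hence, almost surely, all the derivatives involved exist, $G$ and
$\nabla^2\psi(y)$ are symmetric positive definite, and $\nabla B(y)G=\Id-K$.
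By \ref{h:comm}, $G^{1/2}$ commutes with $K$. Thus
$\Id-K=G^{1/2}\nabla B(y)G^{1/2}$, and this matrix is monotone. Set
$N=G^{1/2}\nabla^2\psi(y)G^{1/2}$. After multiplying both determinants by
$\det G$, we see that the logarithm in \eqref{e:descent} equals
\[
V\bigl((1-t)u+tv\bigr)-V(u)+\ln\det N-\ln\det\bigl((1-t)N+t(\Id-K)\bigr).
\]
By convexity of $V$ and Lemma~\ref{l:det}, this is at most
\begin{equation}\label{e:d1}
t\biggl(V(v)-V(u)+\tr N-\tr(\Id-K)+\frac{\fro K^2}{1-t}\biggr).
\end{equation}
Next, \eqref{e:V} at the point $\xi$ yields
\begin{equation}\label{e:d2}
V(v)-V(u)\leq\scal{v-u}{\nabla V(\xi)}+\frac\beta2\norm{Q\xi}^2
-\frac\alpha2\norm{u-\xi}^2,
\end{equation}
and \eqref{e:ibp} yields $\EE\scal v{\nabla V(\xi)}=\EE\tr(\Id-K)$. In view of
\eqref{e:d1} and \eqref{e:d2}, it remains to show that
\begin{equation}\label{e:d3}
\EE\tr N\leq\EE\scal u{\nabla V(\xi)},
\end{equation}
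which also makes \eqref{e:d1} integrable. Let $\psi_\delta$ be the convolution
of $\psi$ with a standard mollifier of radius $\delta\leq1$. It is smooth and
convex, $\nabla\psi_\delta$ has linear growth uniformly in $\delta$, and each
$\nabla^2\psi_\delta$ has linear growth. By \eqref{e:ibp},
\[
\EE\tr\bigl(\nabla^2\psi_\delta(y)G\bigr)
=\EE\scal{\nabla\psi_\delta(y)}{\nabla V(\xi)} .
\]
The trace is nonnegative. Wherever $\nabla\psi$ is differentiable,
$\nabla\psi_\delta\to\nabla\psi$ and $\nabla^2\psi_\delta\to\nabla^2\psi$ as
$\delta\downarrow0$. Fatou's lemma on the left and dominated convergence on the
right give \eqref{e:d3}.
\end{proof}

In the next theorem, $f$ depends on the family, the weights, and $V$, but not
on the noise level.

\begin{theorem}\label{t:A}
Let $(f_j)_{j\in\mathbb J}$ be a nonempty, at most countable family in
$\Gamma_0(\X)$ and let $(\lambda_j)_{j\in\mathbb J}$ be positive numbers with
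sum at most $1$. There exists $f\in\Gamma_0(\X)$ such that, for all
$j\in\mathbb J$, $x\in\X$, and $\sigma>0$, the operator $P=\prox_{\sigma f_j}$
satisfies:
\begin{enumerate}
\item\label{t:A1}
$\displaystyle
\sigma^2\,\EE\dist^2\bigl(\xi,\partial f(P(x+\sigma\xi))\bigr)
\leq\frac\beta\alpha\R_\sigma(P,x)
+\frac4\alpha\Bigl(\Se_\sigma(P,x)+\sigma^2\ln\frac1{\lambda_j}\Bigr)$.
\item\label{t:A2}
$\displaystyle
\R_\sigma(\prox_{\sigma f},x)\leq\Bigl(1+\frac\beta\alpha\Bigr)\R_\sigma(P,x)
+\frac4\alpha\Bigl(\Se_\sigma(P,x)+\sigma^2\ln\frac1{\lambda_j}\Bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:A1}: Fix $\varepsilon\in\left]0,1/2\right]$ and let
$B_j=(\Id-\prox_{\varepsilon f_j})/\varepsilon$ be the Yosida approximation of
$\partial f_j$. It is monotone and Lipschitzian, and
\begin{equation}\label{e:yosida}
v\in\partial f_j(y)\quad\Rightarrow\quad B_j(y+\varepsilon v)=v .
\end{equation}
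We define probability densities $p_k\geq\varepsilon e^{-V}$ recursively, starting
from $p_0=e^{-V}$. Given $p_k$, write $p_k=\mm[\nabla\psi_k]$ as in
Lemma~\ref{l:ot}\ref{l:ot2} and set
\begin{equation}\label{e:iterA}
p_{k+1}=(1-\varepsilon)\sum_{j\in\mathbb J}\lambda_j\,
\mm\Bigl[\frac{\nabla\psi_k+B_j}2\Bigr]+c_ke^{-V},
\end{equation}
where $c_k$ makes the total mass $1$. By Lemma~\ref{l:ot}\ref{l:ot1},
$c_k\geq\varepsilon$.

Now take $(j,x,\sigma)$ and define, for $w\in\X$,
\[
Qw=\frac{P(x+\sigma w)-x}\sigma\quad\text{and}\quad
\chi_\varepsilon w=P(x+\sigma w)+\varepsilon(w-Qw).
\]
We have $w-Qw\in\partial f_j(P(x+\sigma w))$, so \eqref{e:yosida} shows that
$Q=\Id-B_j\circ\chi_\varepsilon$. The operator $\chi_\varepsilon$ is a
Lipschitzian gradient and
$\nabla\chi_\varepsilon=\sigma\nabla Q+\varepsilon(\Id-\nabla Q)$. This matrix
commutes with $\nabla Q$. Since $0\preccurlyeq\nabla Q\preccurlyeq\Id$, its
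eigenvalues are at least $\min\{\sigma,\varepsilon\}$, so $\chi_\varepsilon$ is
strongly monotone. Proposition~\ref{p:descent} therefore applies. Note that
$\EE\norm{Q\xi}^2=\R_\sigma(P,x)/\sigma^2$ and
$\EE\fro{\nabla Q(\xi)}^2=\Se_\sigma(P,x)/\sigma^2$. Set
\[
b_\varepsilon=\frac\beta\alpha\frac{\R_\sigma(P,x)}{\sigma^2}
+\frac4\alpha\biggl(\frac{\Se_\sigma(P,x)}{\sigma^2}
+\ln\frac1{(1-\varepsilon)\lambda_j}\biggr).
\]
The density $\eta$ of $\chi_\varepsilon\xi$ is bounded and has a finite second
moment. As $p_k\geq\varepsilon e^{-V}$, the numbers $d_k=\KL\eta{p_k}\geq0$ are
finite. Keeping only the $j$th term in \eqref{e:iterA} and using
\eqref{e:descent} with $t=1/2$, we get
\begin{equation}
d_{k+1}-d_k=\EE\ln\frac{p_k(\chi_\varepsilon\xi)}{p_{k+1}(\chi_\varepsilon\xi)}
\leq\frac\alpha4\Bigl(b_\varepsilon
-\EE\norm{\nabla\psi_k(\chi_\varepsilon\xi)-\xi}^2\Bigr).
\end{equation}
Sum over $0\leq k<l$ and set $g_l=l^{-1}\sum_{k<l}\psi_k$. By convexity of the
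squared norm,
\begin{equation}\label{e:gl}
\EE\dist^2\bigl(\xi,\partial g_l(\chi_\varepsilon\xi)\bigr)
\leq b_\varepsilon+\frac{4d_0}{\alpha l}.
\end{equation}
The functions $g_l$ do not depend on $(j,x,\sigma)$.

It remains to take two limits. If $g\in\Gamma_0(\X)$ and $u\in\partial g(y)$,
then $y=\prox_g(y+u)$, so $\norm{\prox_g0}\leq2\norm y+\norm u$. Consequently
\begin{equation}\label{e:bound}
\norm{\prox_g0}\leq\EE\Bigl(2\norm{\chi_\varepsilon\xi}+\norm\xi
+\dist\bigl(\xi,\partial g(\chi_\varepsilon\xi)\bigr)\Bigr).
\end{equation}
Using \eqref{e:gl} and \eqref{e:bound} for one fixed triple, we see that
$(\prox_{g_l}0)$ is bounded. Lemma~\ref{l:prox}\ref{l:prox3} and Fatou's lemma
provide $h_\varepsilon\in\Gamma_0(\X)$ such that, for all triples,
$\EE\dist^2(\xi,\partial h_\varepsilon(\chi_\varepsilon\xi))\leq b_\varepsilon$.
By \eqref{e:bound} again, $\prox_{h_\varepsilon}0$ is bounded uniformly in
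$\varepsilon$. Since $\chi_\varepsilon\xi\to P(x+\sigma\xi)$ as
$\varepsilon\downarrow0$, the same two lemmas provide $f$.

\ref{t:A2}: Apply Lemma~\ref{l:res}\ref{l:res1} with $A=\partial f$,
$\tau=\sigma$, $w=\xi$, and $y=P(x+\sigma\xi)$. Minimize over
$u\in\partial f(y)$, take expectations, and use \ref{t:A1}.
\end{proof}

\begin{remark}
The mean square distance from the noise to a subdifferential is known to
govern proximal denoising at low noise \cite{OH}.
Theorem~\ref{t:A}\ref{t:A1} controls this quantity for one function $f$ at the
estimates produced by all the functions $f_j$.
\end{remark}

\begin{example}
Consider the Gaussian case and penalties $f_j=\gamma_j\,g_j\circ L_j$ in
$\Gamma_0(\X)$, where $1\leq j\leq N$, the functions $g_j$ act on different
spaces, the operators $L_j$ are linear, and the numbers $\gamma_j>0$ are tuning
parameters. One convex function $f$ satisfies, for all $x$ and $\sigma$,
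\[
\R_\sigma(\prox_{\sigma f},x)\leq\min_{1\leq j\leq N}
\bigl(2\R_\sigma(\prox_{\sigma f_j},x)+4\Se_\sigma(\prox_{\sigma f_j},x)\bigr)
+4\sigma^2\ln N .
\]
Neither the model nor its parameter is selected from the data. If the penalties
are quadratic, the minimum is at most
$6\min_j\R_\sigma(\prox_{\sigma f_j},x)$.
\end{example}

\section{Oracle mixtures of nonexpansive and monotone operators}\label{sec:4}

We now allow uncountable families and operators which are not gradients.

\begin{assumption}\label{a:fam}
The noise $\xi$ is standard Gaussian and $(\Omega,\mathcal F,\mu)$ is a
probability space. A family $(T_\omega)_{\omega\in\Omega}$ of operators from
$\X$ to $\X$ is called \emph{admissible} if each $T_\omega$ is nonexpansive and
$\omega\mapsto T_\omega y$ is measurable for every $y\in\X$. The letter $\rho$
ranges over all probability measures on $\mathcal F$.
\end{assumption}

\begin{theorem}\label{t:B}
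Under Assumption~\ref{a:fam}, let $(T_\omega)_{\omega\in\Omega}$ be admissible,
let $\sigma>0$, and let $t\in\left]0,1\right[$. There exists $f\in\Gamma_0(\X)$
such that, for all $x\in\X$ and all $\rho$,
\begin{equation}\label{e:B}
\R_\sigma(\prox_f,x)\leq\int_\Omega\Bigl(\R_\sigma(T_\omega,x)
+\frac2{1-t}\Se_\sigma(T_\omega,x)\Bigr)\rho(d\omega)
+\frac{2\sigma^2}t\KL\rho\mu .
\end{equation}
\end{theorem}
\begin{proof}
The substitution $T\mapsto\sigma^{-1}T(\sigma\,\cdot)$ preserves
nonexpansiveness and maps $\PP$ onto itself, so we assume that $\sigma=1$.
Denote the right-hand side of \eqref{e:B} by $\Lambda(x,\rho)$. If $\rho_0$ is
$\mu$ conditioned on $\{\omega\mid\norm{T_\omega0}\leq c\}$, with $c$ large, then
$\Lambda(0,\rho_0)<+\infty$. The map $(\omega,y)\mapsto T_\omega y$ is jointly
measurable, being continuous in $y$. Upper limits of difference quotients give a
jointly measurable version of $\nabla T_\omega(y)$.

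We define Gaussian mixtures $p_k$ recursively, starting from $p_0=\varphi$. Given
$p_k$, set $d_k(x)=\KL{\varphi_x}{p_k}$. This number is finite since $-\ln p_k$
has at most quadratic growth. Write $p_k=\mm[\nabla\psi_k]$ as in
Lemma~\ref{l:ot}\ref{l:ot3} and set
\begin{equation}
P_k=\Id-\nabla\psi_k\in\PP,\qquad
m_{k,\omega}=\mm\bigl[\Id-(1-t)P_k-tT_\omega\bigr],\qquad
m_k=\int_\Omega m_{k,\omega}\,\mu(d\omega).
\end{equation}
The operator $B=\Id-T_\omega$ is monotone and Lipschitzian, and
$m_{k,\omega}=\mm[(1-t)\nabla\psi_k+tB]$ has mass at most $1$. Apply
Proposition~\ref{p:descent} with $\chi w=x+w$. Here $Qw=T_\omega(x+w)-x$ and
$\nabla\psi_k(x+\xi)-\xi=x-P_k(x+\xi)$. We obtain
\[
\KL{\varphi_x}{m_{k,\omega}}\leq d_k(x)+\frac t2\Bigl(\R_1(T_\omega,x)
+\frac2{1-t}\Se_1(T_\omega,x)-\R_1(P_k,x)\Bigr).
\]
By Lemma~\ref{l:kl}\ref{l:kl1}, for all $x$ and $\rho$,
\begin{equation}\label{e:stepB}
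\KL{\varphi_x}{m_k}\leq d_k(x)+\frac t2\bigl(\Lambda(x,\rho)-\R_1(P_k,x)\bigr).
\end{equation}
The choice $(x,\rho)=(0,\rho_0)$ shows that $\KL\varphi{m_k}<+\infty$. Let
$p_{k+1}$ be the Gaussian mixture that Lemma~\ref{l:kl}\ref{l:kl2} associates with
$m_k$. It depends on neither $x$ nor $\rho$, and $d_{k+1}(x)$ is bounded by the
right-hand side of \eqref{e:stepB}.

By Lemma~\ref{l:prox}\ref{l:prox2}, $\overline P_l=l^{-1}\sum_{k<l}P_k$ belongs
to $\PP$. Since $d_l(x)\geq0$ and $d_0(x)=\norm x^2/2$, summation and convexity
give
\begin{equation}\label{e:rate}
\R_1(\overline P_l,x)\leq\frac1l\sum_{k<l}\R_1(P_k,x)
\leq\Lambda(x,\rho)+\frac{\norm x^2}{tl}.
\end{equation}
In particular, $\norm{\overline P_l0}\leq\sqrt{\Lambda(0,\rho_0)}+\sqrt n$. By
Lemma~\ref{l:prox}\ref{l:prox3}, a subsequence of $(\overline P_l)$ converges
pointwise to some $\prox_f$. Fatou's lemma turns \eqref{e:rate} into \eqref{e:B}.
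\end{proof}

The sensitivity of a nonlinear operator can be much larger than its risk. We
eliminate it by splitting the noise into two halves and averaging over one of
them.

\begin{lemma}\label{l:smooth}
In the Gaussian case, let $T\colon\X\to\X$ be nonexpansive, let $\sigma>0$, and
set $s=\sigma/\sqrt2$ and $\widetilde Ty=\EE\,T(y+s\xi)$. Then $\widetilde T$ is
nonexpansive, $\widetilde T\in\PP$ if $T\in\PP$, and, for every $x\in\X$,
\begin{equation}\label{e:smooth}
\R_s(\widetilde T,x)+4\Se_s(\widetilde T,x)\leq\frac52\R_\sigma(T,x)
\quad\text{and}\quad
2\R_s(\widetilde T,x)+4\Se_s(\widetilde T,x)\leq3\R_\sigma(T,x).
\end{equation}
\end{lemma}
\begin{proof}
The first claim is clear and the second follows from Lemma~\ref{l:prox}. Expand
$G\colon w\mapsto T(x+\sigma w)-x$ in Hermite polynomials and let $a_i$ be the
squared $L^2(\varphi)$ norm of its component of degree $i$. Then
$\R_\sigma(T,x)=\sum_{i\geq0}a_i$. We have
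$\widetilde T(x+sw)-x=\EE\,G((w+\xi)/\sqrt2)$ and, by Mehler's formula, this
averaging multiplies the component of degree $i$ by $2^{-i/2}$. Hence
$\R_s(\widetilde T,x)=\sum_i2^{-i}a_i$ and
$\Se_s(\widetilde T,x)=\sum_ii2^{-i}a_i$. Finally, $(1+4i)2^{-i}\leq5/2$ and
$(2+4i)2^{-i}\leq3$ for all integers $i\geq0$.
\end{proof}

\begin{corollary}\label{c:five}
Under Assumption~\ref{a:fam}, let $(T_\omega)_{\omega\in\Omega}$ be admissible and
let $\sigma>0$. There exists $f\in\Gamma_0(\X)$ such that \eqref{e:main} holds for
all $x\in\X$ and all $\rho$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:B} with $t=1/2$ to the admissible family
$(\widetilde T_\omega)$ at the level $s=\sigma/\sqrt2$. By \eqref{e:smooth}, the
resulting function $g$ satisfies
\[
\R_s(\prox_g,x)\leq\frac52\int_\Omega\R_\sigma(T_\omega,x)\,\rho(d\omega)
+2\sigma^2\KL\rho\mu .
\]
Set $f=\sqrt2g$. Lemma~\ref{l:res}\ref{l:res2}, applied to $A=s^{-1}\partial g$,
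gives $\R_\sigma(\prox_f,x)\leq2\R_s(\prox_g,x)$.
\end{proof}

The function in Corollary~\ref{c:five} depends on $\sigma$. We now merge the
functions obtained at different levels by means of Theorem~\ref{t:A}.

\begin{theorem}\label{t:C}
Under Assumption~\ref{a:fam}, let $\mathbb J$ be nonempty and at most countable.
For every $j\in\mathbb J$, let $(T_{j,\omega})_{\omega\in\Omega}$ be admissible,
let $\sigma_j>0$, and let $\lambda_j>0$, where $\sum_j\lambda_j\leq1$. There exists
$f\in\Gamma_0(\X)$ such that, for all $j\in\mathbb J$, all $x\in\X$, and all $\rho$,
\begin{equation}\label{e:C}
\R_{\sigma_j}(\prox_{\sigma_jf},x)\leq
30\int_\Omega\R_{\sigma_j}(T_{j,\omega},x)\,\rho(d\omega)
+\sigma_j^2\Bigl(24\,\KL\rho\mu+4\ln\frac1{\lambda_j}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Let $P_j\in\PP$ be the operator that Corollary~\ref{c:five} associates with
$(T_{j,\omega})_{\omega\in\Omega}$ and $\sigma_j$, and set $s_j=\sigma_j/\sqrt2$.
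By Lemma~\ref{l:smooth}, $\widetilde P_j=\EE\,P_j(\cdot+s_j\xi)$ can be written as
$\prox_{s_jf_j}$ with $f_j\in\Gamma_0(\X)$. Let $f$ be the function that
Theorem~\ref{t:A} associates with $(f_j)$ and $(\lambda_j)$. Using in turn
Lemma~\ref{l:res}\ref{l:res2}, Theorem~\ref{t:A}\ref{t:A2}, and \eqref{e:smooth},
we get
\begin{align*}
\R_{\sigma_j}(\prox_{\sigma_jf},x)
&\leq2\R_{s_j}(\prox_{s_jf},x)\\
&\leq2\Bigl(2\R_{s_j}(\widetilde P_j,x)+4\Se_{s_j}(\widetilde P_j,x)
+4s_j^2\ln\frac1{\lambda_j}\Bigr)\\
&\leq6\R_{\sigma_j}(P_j,x)+4\sigma_j^2\ln\frac1{\lambda_j}.
\end{align*}
We conclude with \eqref{e:main}.
\end{proof}

\begin{corollary}\label{c:mono}
Under Assumption~\ref{a:fam}, let $(A_\omega)_{\omega\in\Omega}$ be maximally
monotone operators on $\X$ such that $\omega\mapsto J_{\sigma A_\omega}y$ is
measurable for all $\sigma>0$ and $y\in\X$. There exists $f\in\Gamma_0(\X)$ such
that, for all $\sigma>0$, all $x\in\X$, and all $\rho$,
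\begin{equation}
\R_\sigma(\prox_{\sigma f},x)\leq
60\int_\Omega\R_\sigma(J_{\sigma A_\omega},x)\,\rho(d\omega)
+\sigma^2\Bigl(24\,\KL\rho\mu+8\ln\bigl(4+3|\ln\sigma|\bigr)\Bigr).
\end{equation}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{t:C} with $\mathbb J=\mathbb Z$, $\sigma_j=2^{j/2}$,
$\lambda_j=(3+|j|)^{-2}$, and $T_{j,\omega}=J_{\sigma_jA_\omega}$. Given $\sigma$,
choose $j$ such that $\sigma_j\leq\sigma<\sigma_{j+1}$. Then
$|j|\leq1+3|\ln\sigma|$ and $\sigma^2/\sigma_j^2\leq2$. By
Lemma~\ref{l:res}\ref{l:res2},
\[
\R_\sigma(\prox_{\sigma f},x)\leq\frac{\sigma^2}{\sigma_j^2}
\R_{\sigma_j}(\prox_{\sigma_jf},x)
\quad\text{and}\quad
\R_{\sigma_j}(J_{\sigma_jA_\omega},x)\leq\R_\sigma(J_{\sigma A_\omega},x).
\]
Combine these inequalities with \eqref{e:C}.
\end{proof}

We return to \eqref{e:mix}. An integral resolvent mixture may be more accurate
than all of its members, because their errors can cancel. One convex function can
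compete with the mixtures associated with all mixing measures at once. The proof
uses Maurey's sampling argument.

\begin{corollary}
Under Assumption~\ref{a:fam}, let $\sigma>0$. For every $\omega\in\Omega$, let
$A_\omega$ be maximally monotone on a real Hilbert space $\mathsf H_\omega$ and let
$L_\omega\colon\X\to\mathsf H_\omega$ be linear with $\norm{L_\omega}\leq1$. Set
$T_\omega=L_\omega^*\circ J_{A_\omega}\circ L_\omega$ and suppose that
$\omega\mapsto T_\omega y$ is measurable for every $y\in\X$. Whenever
$\int\norm{T_\omega0}^2\rho(d\omega)<+\infty$, let
$W_\rho=(\int T_\omega\,\rho(d\omega))^{-1}-\Id$. There exists $f\in\Gamma_0(\X)$
such that, for all such $\rho$, all $x\in\X$, and all integers $k\geq1$,
\[
\R_\sigma(\prox_f,x)\leq5\R_\sigma(J_{W_\rho},x)
+\frac5k\int_\Omega\R_\sigma(T_\omega,x)\,\rho(d\omega)
+4k\sigma^2\bigl(\KL\rho\mu+\ln2\bigr).
\]
\end{corollary}
\begin{proof}
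Equip the disjoint union of the sets $\Omega^k$ with the probability measure
$\overline\mu=\sum_{k\geq1}2^{-k}\mu^{\otimes k}$, and attach to
$(\omega_1,\dots,\omega_k)$ the nonexpansive operator
$k^{-1}\sum_iT_{\omega_i}$. By the variance formula for a sample mean, the average
risk of these operators under $\rho^{\otimes k}$ is at most
$\R_\sigma(J_{W_\rho},x)+k^{-1}\int\R_\sigma(T_\omega,x)\rho(d\omega)$. Moreover,
$\KL{\rho^{\otimes k}}{\overline\mu}=k(\KL\rho\mu+\ln2)$. Apply
Corollary~\ref{c:five}.
\end{proof}

\begin{example}
Let $(T_\omega)$ be a countable family of nonexpansive operators, for instance all
nonexpansive networks with a given activation function and rational weights.
Describe $T_\omega$ by $\ell_\omega$ bits in a prefix code. By Kraft's inequality,
we can choose $\mu(\{\omega\})\geq2^{-\ell_\omega}$. Given levels $\sigma_j$ and
weights $\lambda_j$, Theorem~\ref{t:C} furnishes one convex function $f$ such that,
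in Gaussian noise and for all $\omega$, $j$, and $x$,
\[
\R_{\sigma_j}(\prox_{\sigma_jf},x)\leq30\,\R_{\sigma_j}(T_\omega,x)
+\sigma_j^2\bigl(17\ell_\omega+4\ln(1/\lambda_j)\bigr).
\]
\end{example}

\section{Lower bounds}\label{sec:5}

\begin{proposition}\label{p:lower}
In the Gaussian case, the following are true:
\begin{enumerate}
\item\label{p:l1}
Let $\X$ be the orthogonal sum of $N\geq2$ subspaces $\X_1,\dots,\X_N$ of dimension
$k\geq1$. For every $P\in\PP$,
$\sup\{\R_1(P,x)\mid x\in\X_1\cup\dots\cup\X_N\}\geq(2-1/N)k$.
\item\label{p:l2}
Let $\varepsilon>0$. There exist $N\geq2$ and $x_1,\dots,x_N\in\RR^N$ such that, for
all $f\in\Gamma_0(\RR^N)$ and $\sigma_1,\dots,\sigma_N\in\left]0,1\right]$,
\[
\max_{1\leq j\leq N}\sigma_j^{-2}\R_{\sigma_j}(\prox_{\sigma_jf},x_j)
\geq(2-\varepsilon)\ln N .
\]
\item\label{p:l3}
Let $\X=\RR$, let $\varepsilon>0$, and set $T_ay=\proj_{[-a,a]}((1+\varepsilon)y)$.
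Then $\R_1(T_a,\pm a)\to0$ as $a\to+\infty$. For $a$ large enough, every $P\in\PP$
satisfies $\max\{\R_1(P,a),\R_1(P,-a)\}\geq1/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:l1}: Suppose that the supremum $b$ is finite. Let $\mathcal G$ be the compact
group of linear isometries which permute the subspaces. Averaging $O^{-1}PO$ over
$O\in\mathcal G$ keeps us in $\PP$ and does not increase $b$, so we assume that $P$
commutes with $\mathcal G$. Set $U=\Id-P$ and let $C$ be the closure of its range,
which is $\mathcal G$-invariant. Note that $\R_1(P,x)=\EE\norm{U(x+\xi)-\xi}^2$.

Fix a unit vector $e\in\X_1$. Since $\norm{U(re)}\leq\sqrt b+2\sqrt n$, the
nonexpansive operators $U(re+\cdot)$ converge pointwise, along a sequence
$r\to+\infty$, to some $U_\infty\colon\X\to C$. By Fatou's lemma,
$\EE\norm{U_\infty\xi-\xi}^2\leq b$. Dividing $\scal{U(re+w)-Uz}{re+w-z}\geq0$ by $r$
shows that each $U_\infty w$ maximizes $\scal\cdot e$ over $C$. Call this maximum $a$.
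By invariance, $\norm{\proj_{\X_i}c}\leq a$ for all $c\in C$ and all $i$, and hence
$\proj_{\X_1}U_\infty w=ae$. Writing $\zeta=\norm{\proj_{\X_2}\xi}$, we get
\[
b\geq k+\EE\bigl(a^2+(N-1)\max\{\zeta-a,0\}^2\bigr)
\geq k+\frac{N-1}N\,\EE\zeta^2=\Bigl(2-\frac1N\Bigr)k .
\]

\ref{p:l2}: Let $N=k2^k$, let $(e_j)$ be the canonical basis of $\RR^N$, and set
$x_j=Ne_j$. Denote the maximum by $b$. We may assume that $b\leq2\ln N$. Set
$Q_jw=(\prox_{\sigma_jf}(x_j+\sigma_jw)-x_j)/\sigma_j$, so that
$w-Q_jw\in\partial f(x_j+\sigma_jQ_jw)$ and $\EE\norm{Q_j\xi}^2\leq b$.

Split the indices into $k$ blocks of size $2^k$. Choose a block uniformly at random,
independently of $\xi$, and let $j$ be the index of the largest coordinate of $\xi$ in
it. Let $(\xi',i)$ be an independent copy of $(\xi,j)$, and set $q=Q_i\xi$ and
$q'=Q_j\xi'$. By monotonicity of $\partial f$,
\begin{equation}\label{e:low}
\scal{\xi-q-\xi'+q'}{e_i-e_j+(\sigma_iq-\sigma_jq')/N}\geq0 .
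\end{equation}
Since $i$ is independent of $(\xi,j)$, we have $\EE\scal\xi{e_i}=0$ and
$\EE\norm q^2\leq b$. Given $(\xi,i)$, the index $j$ is uniform over $k$ distinct
values, so $\EE\scal q{e_j}^2\leq b/k$. Further, $M=\EE\scal\xi{e_j}$ is the expected
maximum of $2^k$ independent standard normal variables. The same facts hold with the
two copies exchanged. Taking expectations in \eqref{e:low} gives
\[
2M\leq2\bigl(1+k^{-1/2}\bigr)\sqrt b+\frac4N\bigl(\sqrt N+\sqrt b\bigr)\sqrt b .
\]
As $k\to+\infty$, the last term tends to $0$ and $M^2\sim2\ln N$. The claim follows.

\ref{p:l3}: The first claim follows from
$\R_1(T_a,\pm a)\leq\EE\min\{\varepsilon a+(1+\varepsilon)\xi,0\}^2$. For the second,
$U=\Id-P$ is nondecreasing. If $U0\geq0$, then $P(a+w)-a=w-U(a+w)\leq w$ for
$w\in[-a,0]$. Hence $\R_1(P,a)\geq\int_{-a}^0w^2\varphi(w)dw$, which tends to $1/2$. If
$U0<0$, argue symmetrically at $-a$.
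\end{proof}

\begin{remark}
Proposition~\ref{p:lower} bears on Section~\ref{sec:4} as follows.
\begin{enumerate}
\item
The operator $\proj_{\X_i}$ has risk $k$ on $\X_i$. Letting first $k$ and then $N$ tend
to infinity in Proposition~\ref{p:lower}\ref{p:l1}, we see that the factor $5$ in
\eqref{e:main} cannot be replaced by a number less than $2$, whatever absolute constant
multiplies the entropy. In particular, the sensitivity cannot be dropped from
\eqref{e:B}.
\item
Apply Proposition~\ref{p:lower}\ref{p:l2} to the constant operators $y\mapsto x_j$.
With $\sigma_j\equiv1$, it shows that the coefficient of $\sigma^2\KL\rho\mu$ must be at
least $2$, a value which Theorem~\ref{t:B} approaches as $t\uparrow1$. With distinct
levels and one constant operator at each level, it shows that the term
$\ln(1/\lambda_j)$ is needed in \eqref{e:C}.
\item
By Proposition~\ref{p:lower}\ref{p:l3}, no inequality of the form \eqref{e:main} holds for
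$(1+\varepsilon)$-Lipschitzian operators, even for a single one on $\RR$.
\end{enumerate}
We have not determined the best leading constant in \eqref{e:main}, nor whether the
iterated logarithm in Corollary~\ref{c:mono} is necessary.
\end{remark}

\end{document}
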